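\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\loc}{\mathrm{loc}}

\title{A short proof of a corrected regularity estimate for the pathwise robust Duncan-Mortensen-Zakai equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng, Wang, Yau and Zhang stated a weighted \textit{a priori} estimate for derivatives of every order of the solution to the pathwise robust Duncan-Mortensen-Zakai (DMZ) equation with zero Dirichlet data. We show that their theorem is false as printed. It fails for a linear sensor on an interval, with a smooth compactly supported initial density, along almost every observation path. We then give a short proof of the same inequality under corrected hypotheses on the weights: each weight and its gradient are dominated by the preceding weight, and the lowest weight satisfies a Hardy-type condition. Neither condition can be omitted. The diffusion matrix is uniformly elliptic and independent of the state. The other coefficients are bounded, with weighted bounds on their derivatives, and the initial density is square integrable with finite weighted norms. The proof consists of two integrations by parts and the Leibniz rule. On convex domains, for coefficients with bounded derivatives, it yields an estimate of order $s$ with the single weight $\mathrm{dist}(x,\partial\Omega)^\eta$ whenever $\eta>s-\frac12$, and this range is sharp on an interval.
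\end{abstract}

\section{Introduction}
In nonlinear filtering, a state $x_t\in\mathbb{R}^d$ is to be recovered from observations $y_t$, where
\begin{equation}\label{eq:model}
dx_t=f(x_t,t)\,dt+G(t)\,dv_t,\qquad dy_t=h(x_t,t)\,dt+dw_t .
\end{equation}
The noises are independent Brownian motions with covariance rates $Q(t)$ and $S(t)$, and $x_0$ has density $\sigma_0$. The unnormalized conditional density of $x_t$ solves the Duncan-Mortensen-Zakai (DMZ) equation \cite{Zakai}. Along each observation path, an exponential substitution turns it into a parabolic equation without stochastic integrals, the pathwise robust DMZ (PR-DMZ) equation. Numerical methods solve this equation on a bounded domain $\Omega$ with zero Dirichlet data.

Yau and Yau \cite{YY} and Luo and Yau \cite{LY} proved well-posedness by estimating the solution and its gradient, and Sun, Zhou and Yau \cite{SZY} recently treated unbounded coefficients on the whole space. Motivated by tensor train approximation, Meng, Wang, Yau and Zhang \cite[Theorem 3.3]{MWYZ} stated an estimate for derivatives of any order $m$, with weights $\rho_m$ that vanish on $\partial\Omega$. Their argument differentiates a gradient energy, splits the result into six terms, and propagates polynomials in $t$ through an induction that starts from the estimates of \cite{LY}.

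That theorem cannot be proved at its stated strength, because it is false. The weight removes the boundary integrals, but it creates a term in which a derivative of order $m$ is multiplied by $\nabla\rho_m$. This term is not controlled by the energy with weight $\rho_m$. In Section \ref{sec:counter} we give examples that meet all the hypotheses of \cite{MWYZ} and violate the conclusion.

To repair the theorem, we bound the troublesome term by the \emph{dissipation of the preceding order}. This is possible when
\[
\rho_{m+1}+|\nabla\rho_{m+1}|\le C\rho_m .
\]
The same dissipation bounds the terms produced by the drift and the potential, so the inductive step needs no Gr\"onwall argument. The induction starts from a Hardy-type condition on $\rho_0$, which is trivially true for $\rho_0\equiv1$. Under these two conditions and Assumption \ref{as:standing} (ellipticity, bounded coefficients, $\sigma_0\in L^2$), Theorem \ref{thm:main} gives the inequality of \cite{MWYZ} in its original form. We keep their conditions on the initial data and on the first $s-1$ derivatives of the coefficients, where $s$ is the order of the estimate. We do not need their condition on the $s$-th derivatives of the potential, time regularity of the diffusion matrix, regularity of $\partial\Omega$, or the estimates of \cite{LY}.

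The tools are classical. The inductive step is Caccioppoli's inequality, and the use of Hardy's inequality to absorb a weight goes back at least to Ne\v{c}as \cite{Necas}. Giving each further derivative one more power of the distance to the boundary is the principle of Krylov's theory of stochastic parabolic equations \cite{Krylov}; see also Lototsky \cite{Lototsky}. The closest result we know is due to Kim \cite[Theorems 2.9 and 2.12]{Kim}. It treats far more general equations, and it contains the Lipschitz case of Corollary \ref{cor:power}, summed over the derivatives of each order. Kim also combines a Hardy estimate with a step that gains one derivative, but obtains that step by dyadic rescaling from the solvability theory on $\mathbb{R}^d$. Here it is a direct computation, valid for general weights. The obstruction in our first counterexample is of the kind found by Flandoli \cite{Flandoli} and Krylov \cite{Krylov} for stochastic equations. The critical exponents in the second agree with those of Lindemulder, Lorist, Roodenburg and Veraar \cite{LLRV} for the heat semigroup on a half-space.

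Section \ref{sec:prelim} fixes the setting and recalls the statement of \cite{MWYZ}. Section \ref{sec:estimate} proves the corrected estimate and applies it to specific weights. Section \ref{sec:counter} contains the counterexamples, and Section \ref{sec:concl} summarizes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Pathwise robust DMZ model}
Let $\Omega\subset\mathbb{R}^d$ be bounded and open. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and set
\[
A(t)=GQG^T,\qquad |\xi|_A^2=A\xi\cdot\xi,\qquad \widetilde\Delta=\operatorname{div}(A\nabla\,\cdot\,),\qquad K=h^TS^{-1}y_t .
\]
The PR-DMZ problem is
\begin{equation}\label{eq:ibvp}
u_t=\tfrac12\widetilde\Delta u+F\cdot\nabla u+Ju\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(0)=\sigma_0,
\end{equation}
where $F=A\nabla K-f$ and
\[
J=-\partial_t(h^TS^{-1})y_t+\tfrac12\widetilde\Delta K+\tfrac12|\nabla K|_A^2-\operatorname{div}f-f\cdot\nabla K-\tfrac12h^TS^{-1}h .
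\]
The following assumption is in force throughout.

\begin{assumption}\label{as:standing}
The matrix $A(t)$ is measurable, and $\lambda_1|\xi|^2\le|\xi|_A^2\le\lambda_d|\xi|^2$ with $\lambda_1>0$. The coefficients $F$ and $J$ are bounded and measurable on $\Omega\times[0,T]$, and $\sigma_0\in L^2(\Omega)$.
\end{assumption}

Boundedness of $F$ and $J$ is automatic for a bounded observation path if $f$ and $h$ are $C^2$ in space and $C^1$ in time on $\mathbb{R}^d\times[0,T]$, as in \cite{LY}, and $S^{-1}$ is $C^1$. It is also assumed in \cite[Corollaries 3.4 and 3.5]{MWYZ}. We denote by $u$ the unique weak solution of \eqref{eq:ibvp}, so that $u\in C([0,T];L^2)\cap L^2(0,T;H^1_0)$ and $u_t\in L^2(0,T;H^{-1})$; see \cite[Section 7.1]{Evans}. The constant $C$ may change from line to line. It depends on $d$, $s$, $\Omega$ and the constants in the hypotheses, but never on $\sigma_0$ or $t$.

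For a Lipschitz domain, bounded $A'$ and $s\ge2$, Theorem 3.3 of \cite{MWYZ} considers nonnegative weights $\rho_0,\dots,\rho_s$ with zero trace. Its hypotheses (17a)--(17e) read as follows, for $1\le m=|\alpha|\le s-1$:
\begin{align}
&\rho_0\le Ce^{g_0},\qquad\rho_1\le Ce^{g_1},\tag{M1}\\
&\tfrac{d}{2\lambda_1}\|A'\|_\infty+\lambda_1^{-1}\big(|A\nabla\rho_{m+1}|^2+\alpha!\,\rho_{m+1}|F|^2\big)+J\le C,\tag{M2}\\
&\rho_{m+1}\big(|D^\beta F|+|D^\beta J|\big)\le C\rho_{m+1-|\beta|}\qquad(0\ne\beta\le\alpha),\tag{M3}\\
&\rho_{m+1}|\nabla D^\alpha J|\le C\rho_0,\tag{M4}\\
&\rho_{|\beta|}D^\beta\sigma_0\in L^2(\Omega)\qquad(|\beta|\le s).\tag{M5}
\end{align}
Here $g_0,g_1$ are positive functions taken from \cite{LY}, so bounded weights satisfy (M1). The assertion is that, for $|\alpha|\le s-1$, $t\in[0,T]$ and certain polynomials $P^\alpha_\beta$ and $P^\alpha$,
\begin{multline}\label{eq:claim}
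\frac12\int_\Omega\rho_{|\alpha|+1}^2|\nabla D^\alpha u(t)|_A^2\,dx\\
\le e^{Ct}\Big(\sum_{\beta\le\alpha}P^\alpha_\beta(t)\int_\Omega\rho_{|\beta|+1}^2|\nabla D^\beta\sigma_0|_{A}^2\,dx+P^\alpha(t)\int_\Omega\rho_0^2\sigma_0^2\,dx\Big).
\end{multline}

\subsection{Weighted Sobolev space}
Put $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and let $H^s(\Omega;\delta^{2\eta})$ be the space with norm
\[
\|v\|_{s,\eta}=\Big(\sum_{|\gamma|\le s}\|\delta^\eta D^\gamma v\|^2\Big)^{1/2}.
\]
The next two facts are used in the corollaries and counterexamples, but not in the proof of Theorem \ref{thm:main}.

\begin{proposition}[\cite{Necas}, {\cite[Section 8]{Kufner}}]\label{prop:hardy}
Let $\Omega$ be a bounded Lipschitz domain.
\begin{enumerate}
\item There is a constant $C_H$ such that $\|w/\delta\|\le C_H\|\nabla w\|$ for all $w\in H_0^1(\Omega)$.
\item If $1\le k\le s$ and $\eta>k-\frac12$, then $H^s(\Omega;\delta^{2\eta})\hookrightarrow H^{s-k}(\Omega;\delta^{2(\eta-k)})$.
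\end{enumerate}
\end{proposition}

\section{A priori estimate of the PR-DMZ solution}\label{sec:estimate}
\subsection{A priori estimate}
By a \emph{vanishing weight} we mean a function $\rho\ge0$ that is continuous on $\overline\Omega$, locally Lipschitz in $\Omega$, and zero on $\partial\Omega$. A derivative multiplied by $\rho$ is only required to exist on the open set $\{\rho>0\}$, and the product is taken to be zero elsewhere. For open $U\subset\Omega$, let
\[
V(U)=C([0,T];L^2_\loc(U))\cap L^2(0,T;H^1_\loc(U)).
\]
We begin with Caccioppoli's inequality, in a form that also proves the existence of the next derivative.

\begin{lemma}\label{lem:step}
Let $\rho$ be a vanishing weight and $U=\{\rho>0\}$. Suppose that $v\in V(U)$ and $g\in L^2(0,T;L^2_\loc(U))$ satisfy $v_t=\frac12\widetilde\Delta v+g$ in the sense of distributions. Let $w=\partial_iv$, and assume $w(0)\in L^2_\loc(U)$. Then $w\in V(U)$ and
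\begin{equation}\label{eq:step}
\|\rho w(t)\|^2+\frac{\lambda_1}{2}\int_0^t\|\rho\nabla w\|^2d\tau\le\|\rho w(0)\|^2+C\int_0^t\big(\|w\nabla\rho\|^2+\|\rho g\|^2\big)d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=(\rho-1/n)_+$, a Lipschitz function with compact support in $U$. Suppose first that $v$ and $g$ are smooth in $x$ near this support. Multiply $w_t=\operatorname{div}(\frac12A\nabla w+ge_i)$ by $2\zeta^2w$ and integrate by parts. Young's inequality gives
\begin{align*}
\frac{d}{dt}\|\zeta w\|^2&=-\int_\Omega(\zeta A\nabla w+2\zeta g\,e_i)\cdot(\zeta\nabla w+2w\nabla\zeta)\,dx\\
&\le-\frac{\lambda_1}{2}\|\zeta\nabla w\|^2+C\big(\|w\nabla\zeta\|^2+\|\zeta g\|^2\big),
\end{align*}
which is \eqref{eq:step} with $\zeta$ in place of $\rho$.

In general, mollify in $x$. Since $A$ does not depend on $x$, the inequality just proved applies to the mollified pairs $(v^\varepsilon,g^\varepsilon)$ and to their differences. For the differences, its right side tends to zero. Hence $\zeta w^\varepsilon$ converges in $C([0,T];L^2)$ and $\zeta\nabla w^\varepsilon$ converges in $L^2(0,T;L^2)$. As $n$ is arbitrary, $w\in V(U)$, and \eqref{eq:step} holds for $w$ with $\zeta$ in place of $\rho$. Finally let $n\to\infty$, using $\zeta\uparrow\rho$ and $|\nabla\zeta|\le|\nabla\rho|$.
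\end{proof}

\begin{theorem}[Corrected estimate of the higher order derivatives]\label{thm:main}
Let Assumption \ref{as:standing} hold and let $s\ge1$. Let $\rho_0$ be positive and locally Lipschitz in $\Omega$, and let $\rho_1,\dots,\rho_s$ be vanishing weights. Suppose that, for some $\kappa\in[0,1)$ and all $t\in[0,T]$,
\begin{align}
&\int_\Omega w^2|\nabla\log\rho_0|_A^2\,dx\le\kappa\int_\Omega|\nabla w|_A^2\,dx&&(w\in H_0^1(\Omega)),\tag{H1}\\
&\rho_{m+1}+|\nabla\rho_{m+1}|\le C\rho_m&&(0\le m<s),\tag{H2}\\
&\rho_{m+1}\big(|D^\beta F|+|D^\beta J|\big)\le C\rho_{m-|\beta|}&&(1\le|\beta|\le m<s),\tag{H3}
\end{align}
and that $\sigma_0$ satisfies \textup{(M5)}. Then, for $|\gamma|\le s$ and $t\in[0,T]$, we have $D^\gamma u\in V(\{\rho_{|\gamma|}>0\})$ and
\begin{equation}\label{eq:main}
\|\rho_{|\gamma|}D^\gamma u(t)\|^2+\int_0^t\|\rho_{|\gamma|}\nabla D^\gamma u\|^2d\tau\le Ce^{Ct}\sum_{\beta\le\gamma}\|\rho_{|\beta|}D^\beta\sigma_0\|^2 .
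\end{equation}
In particular, \eqref{eq:claim} holds with constants in place of the polynomials.
\end{theorem}

\begin{proof}
Denote the left side of \eqref{eq:main} by $N_\gamma(t)$. We use induction on $|\gamma|$.

(\textbf{Step 1}) Let $\gamma=0$. Truncate $\rho_0$ to $\rho=\min\{\max\{\rho_0,1/n\},n\}$, and put $b=\nabla\log\rho$. At almost every point $b$ equals $0$ or $\nabla\log\rho_0$, so $\rho$ satisfies (H1). In particular, multiplication by $\rho$ is bounded on $H^1_0(\Omega)$, and $\rho^2u$ is an admissible test function. With $z=\rho u$ we have $\rho\nabla u=\nabla z-zb$ and $\nabla(\rho^2u)=\rho(\nabla z+zb)$. Therefore (H1) gives
\[
\int_\Omega A\nabla u\cdot\nabla(\rho^2u)=\int_\Omega\big(|\nabla z|_A^2-z^2|b|_A^2\big)\ge(1-\kappa)\int_\Omega|\nabla z|_A^2\ge2c\|\rho\nabla u\|^2,
\]
where $c=(1-\kappa)\lambda_1/8$. The last inequality holds because $\int|\nabla z-zb|_A^2\le4\int|\nabla z|_A^2$. Testing \eqref{eq:ibvp} with $2\rho^2u$, we obtain
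\[
\frac{d}{dt}\|\rho u\|^2+2c\|\rho\nabla u\|^2\le2\int_\Omega\rho^2u\,(F\cdot\nabla u+Ju)\le c\|\rho\nabla u\|^2+C\|\rho u\|^2 .
\]
Apply Gr\"onwall's inequality and let $n\to\infty$, with Fatou's lemma on the left and dominated convergence ($\rho\le\rho_0+1$) on the right. This yields $N_0(t)\le Ce^{Ct}\|\rho_0\sigma_0\|^2$.

(\textbf{Step 2}) Let $\gamma=\alpha+e_i$ with $m=|\alpha|<s$, and assume the assertion for all orders up to $m$. By (H2), the weights $\rho_0,\dots,\rho_m$ are positive on $U=\{\rho_{m+1}>0\}$. There $v=D^\alpha u$ belongs to $V(U)$ and solves $v_t=\frac12\widetilde\Delta v+g$, where
\[
g=\sum_{\beta\le\alpha}\binom{\alpha}{\beta}\big(D^{\alpha-\beta}F\cdot\nabla D^\beta u+D^{\alpha-\beta}J\;D^\beta u\big).
\]
We have $\rho_{m+1}(|D^{\alpha-\beta}F|+|D^{\alpha-\beta}J|)\le C\rho_{|\beta|}$. For $\beta\neq\alpha$ this is (H3), and for $\beta=\alpha$ it follows from (H2) and the boundedness of $F$ and $J$. Since also $|\nabla\rho_{m+1}|\le C\rho_m$,
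\[
|\nabla\rho_{m+1}|\,|\partial_iv|+\rho_{m+1}|g|\le C\sum_{\beta\le\alpha}\rho_{|\beta|}\big(|\nabla D^\beta u|+|D^\beta u|\big).
\]
Lemma \ref{lem:step} now gives $D^\gamma u\in V(U)$ and
\[
N_\gamma(t)\le C\|\rho_{m+1}D^\gamma\sigma_0\|^2+C\sum_{\beta\le\alpha}\Big(N_\beta(t)+\int_0^tN_\beta(\tau)\,d\tau\Big).
\]
Inserting the induction hypothesis proves \eqref{eq:main}.

To deduce \eqref{eq:claim}, sum \eqref{eq:main} over $\gamma=\alpha+e_i$, $1\le i\le d$, and use ellipticity. Every nonzero $\beta\le\alpha+e_i$ has the form $\beta'+e_j$ with $\beta'\le\alpha$, so only the terms on the right of \eqref{eq:claim} occur.
\end{proof}

When (H2) holds, (M3) implies (H3). Thus, under Assumption \ref{as:standing}, the theorem of \cite{MWYZ} becomes true once (M1) and (M2) are replaced by (H1) and (H2), and (M4) can then be deleted.

\subsection{Admissible weights}
One can also keep the hypotheses of \cite{MWYZ} and change the weights in the conclusion. Note that (M2) already makes $\rho_2,\dots,\rho_s$ Lipschitz.

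\begin{corollary}\label{cor:repair}
Let $\rho_1,\dots,\rho_s$ be Lipschitz vanishing weights. Suppose that \textup{(M3)} holds, and that \textup{(M5)} holds for $\beta\ne0$. Put $\varrho=\min\{\rho_1,\dots,\rho_s\}$. Then \eqref{eq:main} and \eqref{eq:claim} hold for the weights $1,\varrho,\varrho^2,\dots,\varrho^s$.
\end{corollary}

\begin{proof}
Condition (H1) is trivial, and (H2) holds because $\varrho$ is Lipschitz. All the weights are bounded, so (M3) gives $\varrho^{m+1}(|D^\beta F|+|D^\beta J|)\le C\varrho^m$, which implies (H3). Condition (M5) is inherited, since $\sigma_0\in L^2$ and $\varrho^m\le C\rho_m$ for $m\ge1$.
\end{proof}

\begin{corollary}\label{cor:power}
Let $\Omega$ be Lipschitz, and let $D^\beta F$ and $D^\beta J$ be bounded for $|\beta|\le s-1$. There is $\theta_*\in(0,\frac12]$ such that the weights $\rho_m=\delta^{m+\theta}$, $0\le m\le s$, satisfy \textup{(H1)--(H3)} whenever $|\theta|<\theta_*$. For these weights, \eqref{eq:main} and \eqref{eq:claim} hold for all data satisfying \textup{(M5)}. If $\Omega$ is convex, one may take $\theta_*=\frac12$.
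\end{corollary}

\begin{proof}
Conditions (H2) and (H3) follow from $|\nabla\delta|\le1$ and the boundedness of $\delta$. By Proposition \ref{prop:hardy}(1), (H1) holds with $\kappa=\theta^2C_H^2\lambda_d/\lambda_1$ if this number is less than $1$.

For convex $\Omega$ we use the standard proof of Hardy's inequality with constant $4$ (cf.\ \cite{MMP}). The function $\delta$ is concave, so $\widetilde\Delta\delta\le0$ in the sense of distributions. Testing with $w^2/\delta$, where $w\in C_c^\infty(\Omega)$, gives
\[
\int_\Omega w^2|\nabla\log\delta|_A^2\le2\int_\Omega w\,A\nabla\log\delta\cdot\nabla w .
\]
By the Cauchy-Schwarz inequality and density, (H1) holds with $\kappa=4\theta^2$.
\end{proof}

For $\theta>0$ all these weights, including $\rho_0$, have zero trace, as in \cite{MWYZ}. Corollaries 3.4 and 3.5 of that paper use one weight $\delta^\eta$ for all orders on a ball or a cube, and allow any $\eta\ge1$. In a correct version, $\eta$ grows with $s$.

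\begin{corollary}\label{cor:single}
Let $\Omega$ be convex, and let $D^\beta F$ and $D^\beta J$ be bounded for $|\beta|\le s-1$. If $\eta>s-\frac12$ and $\sigma_0\in H^s(\Omega;\delta^{2\eta})$, then
\begin{equation}\label{eq:single}
\|u(t)\|_{s,\eta}\le Ce^{Ct}\big(\|\sigma_0\|_{s,\eta}+\|\sigma_0\|\big),\qquad0\le t\le T .
\end{equation}
\end{corollary}

\begin{proof}
Put $\theta=\eta-s>-\frac12$. Take $\rho_0=\delta^{\min\{\theta,0\}}$ and $\rho_m=\delta^{m+\theta}$ for $m\ge1$. These satisfy (H1)--(H3), as in the preceding proof. We have $\delta^\eta\le C\rho_m$ for $0\le m\le s$. Proposition \ref{prop:hardy}(2) gives $\|\rho_{|\beta|}D^\beta\sigma_0\|\le C\|\sigma_0\|_{s,\eta}+\|\sigma_0\|$ for $|\beta|\le s$. Now sum \eqref{eq:main} over $|\gamma|\le s$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
Throughout this section $\Omega=(0,1)$, which is both a ball and a cube, and $G=Q=S=1$, $f=0$.

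\subsection{Linear sensor}
Take $h(x)=x$, so that \eqref{eq:ibvp} becomes
\begin{equation}\label{eq:linear}
u_t=\tfrac12u_{xx}+y_tu_x+\tfrac12(y_t^2-x^2)u .
\end{equation}
Let $\sigma_0\in C_c^\infty(0,1)$ be a probability density. For every $s\ge2$ and $\eta\ge1$, the weights $\rho_0=\dots=\rho_s=\delta^\eta$ satisfy (M1)--(M5). The observation path is the sum of a Brownian motion and a $C^1$ function, so it almost surely meets the hypothesis below.

\begin{proposition}\label{prop:sensor}
Suppose that $y$ is continuous but is not Lipschitz on any interval. If $s\ge\eta+5$, then $\|u(t)\|_{s,\eta}=\infty$ for a dense set of $t\in[0,T]$. Consequently \eqref{eq:claim} fails, and so do Theorem 3.3 and Corollaries 3.4 and 3.5 of \cite{MWYZ}.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:hardy}(2), $H^s(\Omega;\delta^{2\eta})\subset H^s(\Omega;\delta^{2(s-5)})\subset H^5(\Omega)$. So it suffices to show that $u(t)$ cannot lie in $H^5$ for all $t$ in an interval. Suppose it does. The sets $\{t:\|u(t)\|_{H^5}\le n\}$ are closed, because $u\in C([0,T];L^2)$. By Baire's theorem, $u$ is bounded in $H^5$ on a smaller interval $I\subset(0,T)$.

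By \eqref{eq:linear}, $u_t\in L^\infty(I;H^3)$. Hence $u$ is a Lipschitz map from $I$ into $H^3\subset C^2[0,1]$, and \eqref{eq:linear} holds classically on $[0,1]\times I$. At $x=0$ we have $u=u_t=0$, so
\begin{equation}\label{eq:bdry}
\tfrac12u_{xx}(0,t)+y_t\,u_x(0,t)=0\qquad(t\in I).
\end{equation}
The solution is nonnegative by the weak maximum principle. It is classical in $\Omega\times[0,T]$ by Theorem \ref{thm:main} with $\rho_m=\delta^m$. The strong maximum principle and Hopf's boundary lemma \cite[Chapter 3]{PW} then give $u>0$ in $\Omega\times(0,T]$ and $u_x(0,t)>0$ in the interior of $I$. There \eqref{eq:bdry} expresses $y$ as a quotient of Lipschitz functions with a positive denominator. Thus $y$ is locally Lipschitz, a contradiction.
\end{proof}

The data here are compatible with the boundary condition to all orders. The failure is therefore not the initial layer mentioned in \cite[Remark 3.6]{MWYZ}.

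\subsection{Heat equation}
Now take $h=0$, so that $u_t=\frac12u_{xx}$ and (H3) is trivial.

\begin{proposition}\label{prop:sharp}
Let $s\ge2$.
\begin{enumerate}
\item If $0\le\eta\le s-\frac12$, then \eqref{eq:single} fails. So does \eqref{eq:claim}, with $\rho_1=\dots=\rho_s=\delta^\eta$ and any bounded $\rho_0$.
\item If $\theta>\frac32$ and $\rho_m=\delta^{m+\theta}$, then \eqref{eq:claim} fails for $\alpha=0$ and data in $C_c^\infty(0,1)$.
\end{enumerate}
In particular, neither \textup{(H2)} nor \textup{(H1)} can be omitted from Theorem \ref{thm:main}.
\end{proposition}

\begin{proof}
(1) Let $\sigma_0$ be bounded with $\sigma_0(0+)=1$, and let $\bar\sigma$ be its odd $2$-periodic extension. If $\Gamma$ is the standard normal density, then
\[
u(\sqrt t\,z,t)=\int_{\mathbb R}\Gamma(z-\xi)\,\bar\sigma(\sqrt t\,\xi)\,d\xi .
\]
As $t\to0$, this converges pointwise, with all $z$-derivatives, to $\Phi=\Gamma*\operatorname{sgn}$. The substitution $x=\sqrt t\,z$ and Fatou's lemma give
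\[
\liminf_{t\to0}\;t^{s-\eta-1/2}\|\delta^\eta\partial_x^su(t)\|^2\ge\int_0^\infty z^{2\eta}|\Phi^{(s)}(z)|^2dz>0 .
\]
If $\eta<s-\frac12$, take $\sigma_0=1$. Then $\|\delta^\eta\partial_x^su(t)\|\to\infty$, while the right sides of \eqref{eq:single} and \eqref{eq:claim} stay bounded. If $\eta=s-\frac12$, take $\sigma_0=1-x^\varepsilon$ with $0<\varepsilon<1$. The lower bound does not depend on $\varepsilon$. However, $\|\sigma_0\|\to0$ as $\varepsilon\to0$, and for $1\le k\le s$,
\[
\|\delta^\eta\partial_x^k\sigma_0\|^2\le C\varepsilon^2\int_0^1x^{2\varepsilon-1}dx\longrightarrow0 .
\]

(2) Take $\sigma_0(x)=\phi(x/\varepsilon)$, where $0\le\phi\in C_c^\infty(1,2)$ and $\phi\not\equiv0$, and fix $t>0$. The right side of \eqref{eq:claim} is $O(\varepsilon^{2\theta+1})=o(\varepsilon^4)$. The sine coefficients $b_n$ of $\sigma_0$ satisfy $|\varepsilon^{-2}b_n|\le an$ and $\varepsilon^{-2}b_n\to an$, where $a=2\pi\int z\phi(z)\,dz>0$. Hence $\varepsilon^{-2}u(t)$ converges in $C^1[0,1]$ to the nonconstant function $a\sum_nne^{-n^2\pi^2t/2}\sin n\pi x$. For small $\varepsilon$, the left side of \eqref{eq:claim} therefore exceeds a positive multiple of $\varepsilon^4$.

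Finally, the weights in (1) with $\eta=1$ and $\rho_0\equiv1$ satisfy (H1), and the weights in (2) satisfy (H2).
\end{proof}

\begin{remark}
The two parts of Proposition \ref{prop:sharp} correspond to two gaps in the proof in \cite{MWYZ}. First, inequality (21) there bounds $\int|A\nabla\rho|^2|\nabla D^\alpha u|^2$ by a multiple of $\int\rho^2|\nabla D^\alpha u|^2$. That step needs $|\nabla\rho|\le C\rho$, whereas \textup{(M2)} gives only $|\nabla\rho|\le C$. A vanishing weight with $|\nabla\rho|\le C\rho$ is identically zero. Second, inequalities (19) and (20) there use \textup{(M1)} to decrease the weights on both sides of the estimates of \cite{LY}, which is legitimate only on the left.
\end{remark}

\section{Conclusions}\label{sec:concl}
The higher-order estimate of \cite{MWYZ} does not hold under its printed hypotheses. Under Assumption \ref{as:standing}, it does hold once (M1) and (M2) are replaced by (H1) and (H2), and its proof then reduces to one weighted $L^2$ estimate followed by repeated use of Caccioppoli's inequality. The corrected theorem does not place $u$ in $H^k(\Omega;\delta^2)$ for large $k$, and Proposition \ref{prop:sensor} shows that this membership can fail. It must therefore remain a separate assumption in the improved regularity and tensor train results \cite[Theorems 3.10 and 4.1]{MWYZ}, which we have not re-examined.

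\end{document}
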